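# A Single-Codebook Error Bound and the Worst-Case $K$-User Capacity of Asynchronous Unsourced Gaussian Multiple Access with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the Gaussian asynchronous unsourced multiple access channel (AUMAC), in which $K\ge2$ users share a codebook, arrive with delays of at most $\alpha n$, and are decoded $n$ channel uses after the first arrival. We prove a non-asymptotic bound on the per-user probability of error (PUPE) that one deterministic codebook meets for all delays at once, with or without delay information at the receiver. For fixed $K$, fixed power and $\alpha=a/b$, the bound attains the worst-case capacity, which we identify as the value of a concave program in $b$ variables. The matching converse holds at every fixed PUPE below $1/((a+2)K^2)$. For every $\alpha>0$, this capacity strictly exceeds the rates covered by the worst-case bound of Wu, Lin, Mross and Jorswieck. Under an explicit condition, which always holds for $\alpha\ge1/2$, the minimum power has a closed form. At four operating points from their study, our bound lowers the required energy-per-bit by more than 0.5 dB for $\alpha=0.2$ and by more than 1.5 dB for $\alpha=0.4$.

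## I. Introduction

Machine-type networks collect short packets from many devices that can be neither scheduled nor given codebooks of their own. The *unsourced multiple access channel* (UMAC) of [1] models such networks. Every device uses the same codebook, and the receiver returns a list of messages.

The synchronous Gaussian channel has been studied from several sides. The author of [1] bounds the energy needed to meet a PUPE target, and the authors of [2] derive finite-blocklength achievable rates for multiple and random access. For individual codebooks, the authors of [3] prove the strong converse. The authors of [4] give another proof, based on a subspace decomposition due to Tan [5].

In practice, packets do not arrive together. The authors of [6] show that delays of order $o(n)$ leave the classical capacity region unchanged, and the authors of [7] obtain error exponents for discrete asynchronous channels. Asynchronous massive access is treated with sparse tones in [8] and on the binary adder channel in [9].

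Closest to this work is [10], which introduces the AUMAC with a decoding deadline. Its main result, [10, Thm. 2], is a saddlepoint bound on the PUPE that is uniform in the delays. It assumes i.i.d. Gaussian codewords and a receiver that knows the delays. In [11], the same authors let the receiver wait for all symbols and fold the late ones onto the early ones. They also treat unknown delays and count the errors in which a transmitted codeword is placed at a wrong delay, which the union bound of [10] leaves out. Both papers bound the ensemble average for each delay vector separately and keep an asymptotic remainder. Neither contains a converse.

We consider the model of [10] and improve its main result in three respects.

1. We bound the PUPE of one deterministic codebook for all delays simultaneously (Theorems 1 and 2). The bound has no remainder, allows the power to vary along the codeword, and covers receivers that do not know the delays.
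2. For a fixed number of users and a sufficiently small fixed PUPE, we show that this bound is first-order optimal among all codes (Theorem 3).
3. For every $\alpha>0$, the resulting capacity strictly exceeds the rates that [10, Thm. 2] can certify (Corollary 1). The numerical results show a gain already at $n=4000$.

*Notation:* Logarithms are natural, $[k]=\{1,\dots,k\}$, $C(x)=\frac12\log(1+x)$, and $H_2$ is the binary entropy. Codewords and power sequences are zero at non-positive indices. Since $C$ is concave, $C(sx)\ge sC(x)$ for $s\in[0,1]$.

## II. System Model and Preliminaries

There are $K\ge2$ active users. Their messages $W_1,\dots,W_K$ are independent and uniform on $[M]$, where $M>K$. Message $w$ is sent as $x(w)\in\mathbb R^n$, where $\|x(w)\|^2\le nP'$ and $P'>0$.

**Definition 1.** Let $D_m=\alpha n$ be an integer, with $\alpha\in[0,1)$ and $\bar\alpha=1-\alpha$. A *delay vector* is an element $D=(d_1,\dots,d_K)$ of $\{0,\dots,D_m\}^K$. It is *admissible* if $0=d_1\le\dots\le d_K$.

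With independent noise samples $Z_t\sim\mathcal N(0,1)$, the receiver observes
$$Y_t=\sum_{i=1}^K x_{t-d_i}(W_i)+Z_t,\qquad t\in[n].\tag{1}$$
The decoder outputs a set $\mathcal L$ of $K$ messages. It is *informed* if $\mathcal L$ is a function of $(Y^n,D)$, as in [10], and *blind* if $\mathcal L$ is a function of $Y^n$ alone.

**Definition 2.** A codebook and a decoder form an $(n,M,\epsilon,K,\alpha)$-code if, for every admissible $D$,
$$\mathrm{PUPE}(D):=\frac1K\sum_{i=1}^K\Pr\big(W_i\notin\mathcal L\ \text{ or }\ W_i=W_j\text{ for some }j\ne i\big)\le\epsilon .$$

**Definition 3.** A *profile* is a vector $p\in[0,\infty)^n$. For $\mathcal S\subseteq[K]$ we put
$$v_t(\mathcal S,D)=\sum_{i\in\mathcal S}p_{t-d_i}.$$
If $X$ has independent entries $X_t\sim\mathcal N(0,p_t)$, we write $\omega=\Pr(\|X\|^2>nP')$. Note that $\omega<1$.

## III. Main Results

A *candidate* is a set of $K$ pairs $(w,d)$ with distinct messages $w$ and delays $d\in\{0,\dots,D_m\}$. Its signal at time $t$ is $\sum_{(w,d)}x_{t-d}(w)$. Our decoder outputs the messages of the candidate whose signal is closest to $Y^n$, breaking ties by a fixed order. The blind decoder searches all candidates. The informed decoder searches those whose multiset of delays is that of $D$. With $\Delta=D_m+1$, define
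$$N_h=(M+K^3)^h\ \ \text{(informed)},\qquad N_h=\frac{(M\Delta+K^2\Delta^2)^h}{h!}\ \ \text{(blind)}.$$

**Theorem 1.** *Fix a profile $p$, a number $\delta\in(0,1)$, and either decoder. There is one codebook satisfying the power constraint such that, for every delay vector $D$,*
$$\mathrm{PUPE}(D)\le\epsilon_0+\sum_{\emptyset\ne\mathcal S\subseteq[K]}c_{|\mathcal S|}\inf_{0<\lambda<1}N_{|\mathcal S|}^{\lambda}\exp\Big(-\lambda\sum_{t=1}^nC\big((1-\lambda)v_t(\mathcal S,D)\big)\Big),\tag{2}$$
*where*
$$c_h=\frac{2h}{K(1-\delta)^2(1-\omega)^h},\qquad \epsilon_0=\frac{K(K-1)}{2M}+\frac{K^3\log n}{\delta^2(1-\delta)(M-K)}.$$

The proof has two main tools. The first handles candidates that contain shifted copies of transmitted codewords, and so depend on $Y^n$. A copy that is shifted later repeats only symbols that have already been sent, which permits a martingale form of Gallager's bounding technique [12]. Copies shifted earlier are handled by reversing time.

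The second tool passes from the ensemble to one codebook. Markov's inequality would cost a factor equal to the number of delay vectors. Instead, we test the codebook on many disjoint message tuples and take an exponential moment, in the spirit of Ahlswede's elimination technique [13]. The proof is given in Appendix A.

The sum in (2) has $2^K-1$ terms and depends on $D$. The next theorem reduces it to fewer than $2K$ terms that do not. Define
$$A_0(h,\lambda)=\sum_{t=1}^{n-D_m}C\big((1-\lambda)hp_t\big),$$
$$A_1(h,\lambda)=\min_{0\le d\le D_m}\sum_{t=1}^nC\big((1-\lambda)(p_t+(h-1)p_{t-d})\big),$$
and $E_\iota(h)=\sup_{0<\lambda<1}\lambda[A_\iota(h,\lambda)-\log N_h]$ for $\iota\in\{0,1\}$.

**Theorem 2.** *We have $A_1\ge A_0$, and the code of Theorem 1 is an $(n,M,\epsilon,K,\alpha)$-code whenever*
$$\epsilon_0+\sum_{h=1}^Kc_h\left[\binom{K-1}{h}e^{-E_0(h)}+\binom{K-1}{h-1}e^{-E_1(h)}\right]\le\epsilon.\tag{3}$$

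The proof is given in Appendix B.

**Remark 1.** Let the profile equal a constant $P$ on the first $m=n-D_m$ symbols and vanish afterwards, which is the classical guard interval. Then (1) is the channel of [11] with codeword length $m$. By Appendix B, the sum over $t$ in (2) is at least $mC((1-\lambda)|\mathcal S|P)$ for every delay vector, admissible or not. This is its synchronous value. In contrast, the folding receiver of [11] doubles the noise variance on $D_m$ samples.

We now turn to optimality. Write $\alpha=a/b$ in lowest terms, so that $n$ is a multiple of $b$. On the set $\mathcal Q=\{q\in[0,\infty)^b:\sum_jq_j\le bP'\}$, define the concave functions
$$G(q)=\frac1{b(K-1)}\sum_{j=1}^{b-a}C\big((K-1)q_j\big),\qquad F_k(q)=\frac1{bK}\sum_{j=1}^bC\big(q_j+(K-1)q_{j-k}\big),$$
and let
$$C^*=\max_{q\in\mathcal Q}\ \min\{G(q),F_0(q),\dots,F_a(q)\}.\tag{4}$$

**Theorem 3.** *Fix $K\ge2$, $P'>0$ and $\alpha=a/b$.*

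*(i) If $\epsilon':=K\epsilon/(K-1)\le1/2$, every $(n,M,\epsilon,K,\alpha)$-code satisfies*
$$(1-\epsilon')\log(M/K)-H_2(\epsilon')\le nC^*.$$

*(ii) For every $\epsilon\in(0,1)$ there is a constant $c$ such that, for all large $n$, Theorem 2 yields a blind $(n,M,\epsilon,K,\alpha)$-code with $\log M\ge nC^*-c\sqrt n$.*

*(iii) If $0<\epsilon<1/((a+2)K^2)$, the largest size $M^*$ of an $(n,M,\epsilon,K,\alpha)$-code satisfies $\frac1n\log M^*\to C^*$, for informed and for blind decoding.*

The proof is given in Appendix C. By (iii), $C^*$ is the worst-case capacity per user.

For comparison, [10, Thm. 2] uses a constant power $P<P'$. It requires a saddlepoint $t_0\in(0,1)$ such that
$$|\mathcal S|\log M=\sum_{i=1}^n\Big[C(a_iP)-\frac{a_iPt_0}{1+a_iP(1-t_0^2)}\Big],\tag{5}$$
where $a_i=\iota$ for $i\le\alpha n$ and $a_i=|\mathcal S|$ otherwise. The cases $(|\mathcal S|,\iota)=(K-1,0)$ and $(K,1)$ force $\log M<nR_{\rm flat}$, where
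$$R_{\rm flat}=\min\left\{\frac{\bar\alpha\,C((K-1)P')}{K-1},\ \frac{\alpha C(P')+\bar\alpha\,C(KP')}K\right\}.$$

**Corollary 1.** *Let $K\ge2$ and $0<\alpha<1$.*

*(i) For every $P'>0$ we have $C^*>R_{\rm flat}$.*

*(ii) For $R>0$, put*
$$P_1=\frac{e^{2(K-1)R/\bar\alpha}-1}{K-1},\qquad P_2=\frac{e^{2KR/\alpha}(1+KP_1)^{-\bar\alpha/\alpha}-1}K.$$
*Suppose that*
$$P_2\big(1+(K+1)P_1\big)\le P_1^2,\tag{6}$$
*which is always true if $\alpha\ge1/2$. Then the least $P'$ with $C^*\ge R$ is $\bar\alpha P_1+\alpha P_2$. It is attained by $q_j=P_1$ for $j\le b-a$ and $q_j=P_2$ for $j>b-a$.*

The proof is given in Appendix D.

**Remark 2.** At rate $R$, the bound of [10] needs $P'>P_1$. Under (6), the optimal power is below $\big(\bar\alpha+\frac{\alpha}{K+1}\big)P_1$. The optimal profile puts little energy in the last $\alpha n$ symbols, which a late user cannot deliver. It does not leave them empty, because they are useful when all users are on time.

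## IV. Numerical Results

We use the setting of [10]: $n=4000$, $\log M=100$ nats, $\epsilon=10^{-3}$, an informed receiver, and $E_b/N_0:=nP'/\log M$. We take $K=50$ and $K=160$, the two ends of the range considered there.

*Achievability.* We use the profile of Remark 1 with $nP'=(1+\xi)mP$. The Chernoff bound gives $\omega\le\exp(-\frac m2(\xi-\log(1+\xi)))$. Put $\mu=\log(M+K^3)$ and
$$\Phi=mC((1-\lambda)KP)-K\mu,\qquad \sigma=\mu-\frac mK\log2,\qquad \Psi=\min_{h\in\{1,K/2\}}\big[mC(hP/2)-h\mu\big].$$
For $h\ge K/2$, the inequality $\frac12\log(K/h)\le(1-h/K)\log2$ gives $E_0(h)\ge\lambda(\Phi+(K-h)\sigma)$. For $h<K/2$, the parameter value $1/2$ and concavity in $h$ give $E_0(h)\ge\Psi/2$. Since $E_1\ge E_0$, the left side of (3) is at most
$$\epsilon_0+\frac{2}{(1-\delta)^2(1-\omega)^K}\Big[e^{-\lambda\Phi}(1+e^{-\lambda\sigma})^{K-1}+2^{K-1}e^{-\Psi/2}\Big].\tag{7}$$
We set $\delta=0.01$. In every row of Table I, $\epsilon_0$ and the term containing $\Psi$ are below $10^{-30}$.

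*The bound of [10].* We drop its remainder, as the numerical results of [10] do, and bound from below the energy it requires. Keep only the summand with $(|\mathcal S|,\iota)=(K-1,0)$. With $P$ now the codeword variance of [10], let $v=(K-1)P$, $\beta=v/(1+v)$ and $z=t_0\sqrt{m\beta}$. Then (5) reads
$$mC(v)-(K-1)\log M=\frac{z\sqrt{m\beta}}{1-z^2/m},$$
which implies $\beta>0.95$. In the notation of [10], $T_0^*\le\underline t_0\le t_0$, so the summand is at least
$$\frac{K-1}K\cdot\frac{1-z^2/m}{z\sqrt{2\pi(1+z^2/m)}}\exp\Big(\frac{z^2}2-\frac{z^2}{1-z^2/m}\Big).$$
For $z\le3$ this exceeds $1.3\cdot10^{-3}$. Hence [10] needs $mC(v)>(K-1)\log M+3\sqrt{0.95m}$. Its power-violation term also forces $P'>1.09P$, because
$$\Pr(\chi^2_{4000}>4360)=\Pr(\mathrm{Poisson}(2180)\le1999)>2\cdot10^{-5}.$$

*Converse.* We apply Theorem 3(i) with $C^*\le\max_qG(q)=\bar\alpha\,C((K-1)P'/\bar\alpha)/(K-1)$.

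**Table I.** The last three columns give $E_b/N_0$ in dB. Upper bounds are rounded up and lower bounds down.

| $K$ | $\alpha$ | $P$ | $\lambda$ | $\xi$ | Value of (7) | Theorem 2 achieves | [10] needs more than | Every code needs at least |
|---|---|---|---|---|---|---|---|---|
| 50 | 0.2 | 0.51 | 0.080 | 0.075 | $7.2\cdot10^{-4}$ | **12.45** | 13.05 | 10.67 |
| 50 | 0.4 | 1.52 | 0.085 | 0.085 | $6.1\cdot10^{-4}$ | **15.98** | 17.67 | 13.83 |
| 160 | 0.2 | 160 | 0.075 | 0.085 | $8.7\cdot10^{-4}$ | **37.45** | 37.98 | 33.95 |
| 160 | 0.4 | 4600 | 0.080 | 0.100 | $5.9\cdot10^{-4}$ | **50.85** | 52.44 | 46.35 |

The gain exceeds 0.5 dB for $\alpha=0.2$ and 1.5 dB for $\alpha=0.4$, although the profile is not optimized. At $R=0.025$, condition (6) holds in all four cases. By Remark 2, the gains as $n\to\infty$ at this rate are at least 0.94 dB and 2.16 dB, respectively. We do not claim that (3) is below the expression of [10] for every finite choice of parameters.

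## V. Conclusions

We derived a PUPE bound for the Gaussian AUMAC that one codebook satisfies under all delays. For a fixed number of users, it attains the worst-case capacity (4), which does not depend on whether the receiver knows the delays. Constant power is strictly suboptimal for every $\alpha>0$, and two power levels are optimal under (6). The exact first-order limit for $\epsilon\ge1/((a+2)K^2)$ and the exact second-order term are not determined here.

## Appendix A: Proof of Theorem 1

Draw the codewords independently from the law of $X$ in Definition 3, conditioned on $\|X\|^2\le nP'$. We first sort the wrong candidates into classes, then bound the probability of each class, and finally select one codebook. We use the following lemma, which is proved in Appendix E.

**Lemma 1.** *Let $(\mathcal F_t)_{t=0}^n$ be a filtration. Let $V_t\sim\mathcal N(0,v_t)$ and $Z_t\sim\mathcal N(0,1)$ be independent, with $(V_t,Z_t)$ measurable with respect to $\mathcal F_t$ and independent of $\mathcal F_{t-1}$. Let $u_t^{(1)},\dots,u_t^{(N)}$ be $\mathcal F_{t-1}$-measurable. Then, for $0<\lambda<1$,*
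$$\Pr\Big(\exists k:\ \|V+Z-u^{(k)}\|\le\|Z\|\Big)\le N^\lambda\exp\Big(-\lambda\sum_{t=1}^nC((1-\lambda)v_t)\Big).$$

*Step 1: Classes of candidates.* Fix $D$ and distinct messages $W_1,\dots,W_K$. For a given candidate, let $\mathcal U$ be the set of users whose messages it omits. Let $\mathcal B_+$ and $\mathcal B_-$ be the sets of users $i$ whose message it contains with a delay larger and smaller than $d_i$, respectively. If $\mathcal U\neq\emptyset$, assign the candidate to

- class $(\mathcal S,+)$ with $\mathcal S=\mathcal U\cup\mathcal B_+$, if $|\mathcal B_+|\ge|\mathcal B_-|$;
- class $(\mathcal S,-)$ with $\mathcal S=\mathcal U\cup\mathcal B_-$, otherwise.

A candidate in either class omits at most $h=|\mathcal S|$ transmitted messages.

We claim that each class has at most $N_h$ members. Suppose that $j$ users of $\mathcal S$ are shifted. They can be chosen in $\binom hj$ ways. The users shifted in the opposite direction form a set of at most $j$ among at most $K-1$ users, which leaves at most $K^j$ choices.

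For the informed decoder, the shifted messages receive their new delays in at most $K^{2j}$ ways. The remaining delays are then determined, and there are at most $M^{h-j}$ ways to attach false messages to them. The total is at most
$$\sum_j\binom hjK^{3j}M^{h-j}=(M+K^3)^h.$$

For the blind decoder, the new delays can be chosen in at most $\Delta^{2j}$ ways. The false pairs can be chosen in at most $(M\Delta)^{h-j}/(h-j)!\le(M\Delta)^{h-j}K^j/h!$ ways. Summing over $j$ gives at most $(M\Delta+K^2\Delta^2)^h/h!$.

*Step 2: Probability of a class.* Fix $\mathcal S$ and condition on all codewords except those of the users in $\mathcal S$. Replace the laws of these $h$ codewords by the unconditioned Gaussian law. The original probability of any event is at most $(1-\omega)^{-h}$ times the new one.

Put $V_t=\sum_{i\in\mathcal S}x_{t-d_i}(W_i)$, which now has law $\mathcal N(0,v_t(\mathcal S,D))$. A candidate with signal $s$ has residual $Y-s=V+Z-u$, where
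$$u_t=s_t-\sum_{i\notin\mathcal S}x_{t-d_i}(W_i).$$
The true candidate has residual $Z$. Hence another candidate can be selected only if $\|V+Z-u\|\le\|Z\|$.

For class $(\mathcal S,+)$, let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and the symbols $x_l(W_i)$ with $i\in\mathcal S$ and $l\le t-d_i$. The only random terms of $u_t$ are symbols $x_{t-d}(W_i)$ with $i\in\mathcal B_+$ and $d>d_i$. These are $\mathcal F_{t-1}$-measurable, so Lemma 1 applies.

For class $(\mathcal S,-)$, let $\mathcal G_t$, $1\le t\le n+1$, be generated by $Z_t,\dots,Z_n$ and the symbols $x_l(W_i)$ with $i\in\mathcal S$ and $l\ge t-d_i$. The random terms of $u_t$ now have $d<d_i$, so they are $\mathcal G_{t+1}$-measurable. The pair $(V_t,Z_t)$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t+1}$. Thus Lemma 1 applies in reversed time.

Let $\ell\in[0,1]$ be the fraction of transmitted messages that the decoder omits. Let $B(D)$ be $(1-\delta)^2$ times the sum over $\mathcal S$ in (2). Summing over the classes with weights $|\mathcal S|/K$ gives
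$$\mathbb E[\ell\mid\text{the non-transmitted codewords}]\le B(D).\tag{8}$$
This holds for every value of the non-transmitted codewords. It also holds if the decoder is restricted to any set of messages containing $W_1,\dots,W_K$, since the classes only shrink.

*Step 3: One codebook for all delays.* For a codebook $\mathcal C$, let $e_D(\mathcal C)$ be the mean of $\ell$ given $\mathcal C$ and given that the messages are distinct. Then $\mathrm{PUPE}(D)\le\frac{K(K-1)}{2M}+e_D(\mathcal C)$.

Put $r=1+\lfloor\delta(M-K)/K^2\rfloor$, so that $rK\le M$. Independently of $\mathcal C$, draw $rK$ distinct messages uniformly and split them into $r$ tuples. Send each tuple with delays $D$ and its own noise. Let $\ell_k$ be the omitted fraction in trial $k$. Let $\ell'_k$ be the omitted fraction when the decoder may not use the messages of the other tuples.

Condition on $\mathcal C$ and on the tuple and noise of trial $k$. The selected candidate contains $K\ell_k$ false messages. Each of them lies in another tuple with probability $(r-1)K/(M-K)\le\delta/K$. If none does, then $\ell'_k=\ell_k$. Hence $\ell_k'\ne\ell_k$ with conditional probability at most $\delta\ell_k$, and
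$$\mathbb E[\ell'_k\mid\mathcal C]\ge(1-\delta)e_D(\mathcal C).\tag{9}$$

Now condition instead on the tuples and on the codewords outside all tuples. Each $\ell'_k$ depends only on the codewords and noise of its own trial. Hence the $\ell'_k$ are independent, with means at most $B(D)$ by (8). Using (9), Jensen's inequality, and $e^{\delta\ell}\le1+(e^\delta-1)\ell$ on $[0,1]$, we obtain
$$\mathbb E\,e^{\delta r(1-\delta)e_D(\mathcal C)}\le\mathbb E\,e^{\delta\sum_k\ell'_k}\le e^{r(e^\delta-1)B(D)}.$$
There are at most $n^K$ delay vectors. Some codebook therefore satisfies
$$\sum_D\exp\big(\delta r(1-\delta)e_D(\mathcal C)-r(e^\delta-1)B(D)\big)\le n^K.$$
For this codebook, every summand is at most $n^K$. Since $e^\delta-1\le\delta/(1-\delta)$ and $r\ge\delta(M-K)/K^2$, we have for every $D$
$$e_D(\mathcal C)\le\frac{B(D)}{(1-\delta)^2}+\frac{K^3\log n}{\delta^2(1-\delta)(M-K)}.$$
This proves (2). ∎

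## Appendix B: Proof of Theorem 2

Let $h=|\mathcal S|$ and $\theta=1-\lambda$. For every delay vector, concavity gives
$$\sum_{t=1}^nC(\theta v_t(\mathcal S,D))\ge\frac1h\sum_{i\in\mathcal S}\sum_{t=1}^nC(\theta hp_{t-d_i})\ge A_0(h,\lambda).$$
Applying this to $h$ users with delays $0,d,\dots,d$ shows that $A_1\ge A_0$.

Now let $D$ be admissible and $1\in\mathcal S$. If $h\ge2$, then $v_t(\mathcal S,D)$ is the average of $p_t+(h-1)p_{t-d_i}$ over $i\in\mathcal S\setminus\{1\}$. Concavity gives $\sum_tC(\theta v_t(\mathcal S,D))\ge A_1(h,\lambda)$. For $h=1$ this holds with equality.

Among the sets of size $h$, exactly $\binom{K-1}{h-1}$ contain user 1 and $\binom{K-1}h$ do not. Substituting into (2) gives (3). ∎

## Appendix C: Proof of Theorem 3

Split $[n]$ into $b$ blocks of length $L=n/b$. Both converses use the following $a+2$ *tests* $(\mathcal S,D)$:

- for $F_k$ with $0\le k\le a$, take $\mathcal S=[K]$ and $D=(0,kL,\dots,kL)$;
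- for $G$, take $\mathcal S=\{2,\dots,K\}$ and $D=(0,aL,\dots,aL)$.

Writing $d_i=k_iL$, the function associated with a test equals
$$\frac1{b|\mathcal S|}\sum_{j=1}^bC\Big(\sum_{i\in\mathcal S}q_{j-k_i}\Big).\tag{10}$$
A blind decoder is a special informed decoder, so it suffices to prove the converses for informed decoders.

### Part (i)

Given a code, let $p_t=\operatorname{Var}x_t(W_1)$, and let $q_j$ be the average of $p$ over block $j$. Then $q\in\mathcal Q$.

Fix a test and put $\epsilon_i=\Pr(W_i\notin\mathcal L)$. Fano's inequality for lists gives
$$I(W_i;Y^n)\ge(1-\epsilon_i)\log(M/K)-H_2(\epsilon_i).$$
The right side is convex in $\epsilon_i$ and decreasing on $[0,1/2]$. The average of $\epsilon_i$ over $\mathcal S$ is at most $\epsilon'$. By independence of the messages and the Gaussian maximum-entropy bound,
$$|\mathcal S|\big[(1-\epsilon')\log(M/K)-H_2(\epsilon')\big]\le\sum_{i\in\mathcal S}I(W_i;Y^n)\le I(W_{\mathcal S};Y^n\mid W_{\mathcal S^c})\le\sum_tC(v_t(\mathcal S,D)).$$
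By Jensen's inequality within each block, the last sum is at most $n|\mathcal S|$ times (10). The same $q$ serves all tests, which proves (i).

### Part (ii)

Let $q$ attain (4). Choose
$$\eta=2\sqrt{b/n},\quad p_t=(1-\eta)q_{\lceil t/L\rceil},\quad\lambda=n^{-1/2},\quad\delta=\tfrac12,\quad M=\big\lceil e^{nC^*-c\sqrt n}\big\rceil.$$
Then $\|X\|^2$ has mean at most $(1-\eta)nP'$ and variance at most $2nbP'^2$. Chebyshev's inequality gives $\omega\le1/2$, so $c_h\le2^{K+3}$. Since $C^*>0$, we have $\epsilon_0\to0$, and the blind count satisfies $N_h\le(2Mn)^h$ for large $n$.

Put $s=(1-\lambda)(1-\eta)$. For $h\le K-1$, concavity gives
$$A_1(h,\lambda)\ge A_0(h,\lambda)\ge shnG(q)\ge shnC^*.$$
For $h=K$, only $A_1$ occurs in (3). Write $d=kL+u$ with $0\le u<L$. If $u>0$, then $k+1\le a$. As $t$ runs through block $j$, the index $t-d$ lies $L-u$ times in block $j-k$ and $u$ times in block $j-k-1$. The sum defining $A_1(K,\lambda)$ is therefore at least
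$$sKn\Big[\Big(1-\frac uL\Big)F_k(q)+\frac uLF_{k+1}(q)\Big]\ge sKnC^*.$$
Thus every exponent that occurs in (3) satisfies
$$E_\iota(h)\ge h\big[c-(1+2\sqrt b)C^*-o(1)\big].$$
If $c$ is large enough, (3) holds for all large $n$.

### Part (iii)

By (ii), only the upper bound remains. Suppose that codes with $\log M\ge nR$ exist for infinitely many $n$, and fix $\gamma\in(0,1/2)$.

Let $x^{(j)}(w)\in\mathbb R^L$ be block $j$ of $x(w)$, and put $q_j(w)=\|x^{(j)}(w)\|^2/L$. Then $q(w)\in\mathcal Q$. For a test, define
$$f(w_1,\dots,w_K)=\frac1{b|\mathcal S|}\sum_{j=1}^bC\Big(\sum_{i\in\mathcal S}q_{j-k_i}(w_i)\Big).$$
We claim that
$$\Pr\big(f(W_1,\dots,W_K)\le R-3\gamma\big)\le K\epsilon+o(1).\tag{11}$$

To prove (11), we use the subspace decomposition of [5], in the form given in [4]. The matrix $\sum_j\mathbb E[x^{(j)}(W_1)x^{(j)}(W_1)^{\mathsf T}]$ has trace at most $nP'$. Let $\Pi$ project onto its eigenspaces with eigenvalues at most $\sqrt n$. The kernel of $\Pi$ has dimension at most $P'\sqrt n$. For $i\ne i'$ and all $j,j'$, independence gives
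$$\mathbb E\big\langle\Pi x^{(j)}(W_i),\Pi x^{(j')}(W_{i'})\big\rangle^2\le n^{3/2}P'.$$
Inner products between projected codeword blocks and the noise have second moment $O(n)$.

Let $\tilde Y$ be $Y^n$ minus the signals of the users outside $\mathcal S$, and let $c'=(K\sqrt{P'}+2)^2$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:
$$\|\Pi\tilde Y^{(j)}\|^2\le L\Big(1+\gamma+\sum_{i\in\mathcal S}q_{j-k_i}(W_i)\Big)\ \text{ for all }j,\qquad\|\tilde Y\|^2\le c'n,\qquad\|Z\|^2\ge(1-2\gamma)n.\tag{12}$$
Put $\rho_j(y)=\max\{L,\lceil\|\Pi y^{(j)}\|^2\rceil\}$ and
$$\mathcal Y=\Big\{y:\ \|y\|^2\le c'n,\ \ \sum_j\frac L2\log\frac{\rho_j(y)}L\le n|\mathcal S|(R-2\gamma)\Big\}.$$
If $L\ge1/\gamma$ and (12) holds, then $\rho_j(\tilde Y)/L\le(1+2\gamma)\big(1+\sum_{i\in\mathcal S}q_{j-k_i}(W_i)\big)$. If in addition $f\le R-3\gamma$, then $\tilde Y\in\mathcal Y$.

On $\mathcal Y$, the vector $(\rho_j)_j$ takes polynomially many values. For each value, $\Pi y^{(j)}$ lies in a ball of squared radius $\rho_j\ge L$ and dimension at most $L$. Comparison with a Gaussian density of variance $\rho_j/L$ bounds the volume of this ball by $(2\pi e\rho_j/L)^{L/2}$. The remaining $O(\sqrt n)$ coordinates are bounded by $\sqrt{c'n}$. Hence
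$$\operatorname{vol}\mathcal Y\le(2\pi e)^{n/2}e^{n|\mathcal S|(R-2\gamma)+o(n)}.$$

Under (12), the noise density is at most $(2\pi e)^{-n/2}e^{\gamma n}$. Given $W_{\mathcal S^c}$ and $\tilde Y$, the list $\mathcal L$ is determined, and only $K^{|\mathcal S|}$ values of $W_{\mathcal S}$ have all their entries in it. Consider the event that (12) holds, $f\le R-3\gamma$, and no message is omitted. Its probability is at most
$$(K/M)^{|\mathcal S|}\,e^{n|\mathcal S|(R-2\gamma)+\gamma n+o(n)}\to0.$$
Some message is omitted with probability at most $K\epsilon$. This proves (11).

Every cyclic shift of $(W_1,\dots,W_K)$ has the same law, so (11) holds for each of the $K$ shifts and each of the $a+2$ tests. Since $(a+2)K^2\epsilon<1$, for large $n$ there is a tuple $(w_1,\dots,w_K)$ all of whose shifts satisfy $f>R-3\gamma$ in all tests.

Average over the shifts. By concavity, the vector $\bar q=\frac1K\sum_iq(w_i)\in\mathcal Q$ makes (10) larger than $R-3\gamma$ in every test. Thus $C^*>R-3\gamma$, and letting $\gamma\to0$ completes the proof. ∎

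## Appendix D: Proof of Corollary 1

*Part (i).* At the constant vector $q_j=P'$, we have $\min\{G,F_a\}=R_{\rm flat}$ and $F_k>F_a$ for $k<a$. Move $q$ in the direction $e$ given by $e_j=\alpha$ for $j\le b-a$ and $e_j=-\bar\alpha$ otherwise. This preserves $\sum_jq_j$ and strictly increases $G$. The derivative of $bKF_a$ in this direction is
$$\sum_je_jC'(s_j)+(K-1)(b-a)\,\alpha\,C'(KP'),$$
where $s_j=P'$ for $j\le a$ and $s_j=KP'$ otherwise.

Both $e_j$ and $C'(s_j)$ are non-increasing in $j$, and $\sum_je_j=0$. By Chebyshev's sum inequality, the first term is nonnegative. The second term is positive. After a small step, all functions in (4) therefore exceed $R_{\rm flat}$.

*Part (ii).* The definitions of $P_1$ and $P_2$ say that
$$\bar\alpha\,C((K-1)P_1)=(K-1)R,\qquad\bar\alpha\,C(KP_1)+\alpha\,C(KP_2)=KR.$$
Strict concavity gives $P_2>0$. The two-level vector thus has $G=F_0=R$. For $k\le\min\{a,b-a\}$, counting blocks gives
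$$KF_k=KR+\frac kb\Big[C(P_1)+C(P_2+(K-1)P_1)-C(KP_1)-C(KP_2)\Big].\tag{13}$$
The bracket is nonnegative exactly when (6) holds, because
$$(1+P_1)(1+P_2+(K-1)P_1)-(1+KP_1)(1+KP_2)=(K-1)\big[P_1^2-P_2(1+(K+1)P_1)\big].$$

For $b-a\le k\le a$, the blocks $1,\dots,b-a$ and $k+1,\dots,k+b-a$ are disjoint. Therefore
$$KF_k\ge\bar\alpha\,C(P_1)+\bar\alpha\,C((K-1)P_1)\ge KR.\tag{14}$$
If $\alpha\ge1/2$, both (13) and (14) apply at $k=b-a$, so (6) holds. Under (6), the two displays cover all $k\le a$. Hence $C^*\ge R$ at the power $\bar\alpha P_1+\alpha P_2$.

Conversely, let $q\in\mathcal Q$ satisfy $G(q)\ge R$ and $F_0(q)\ge R$. Let $Q_1$ and $Q_2$ be the averages of its first $b-a$ and last $a$ entries. By Jensen's inequality, $G(q)\ge R$ implies $Q_1\ge P_1$. Condition (6) gives $P_2<P_1$, so $C'(KP_1)\le C'(KP_2)$. Bounding $C$ by its tangents in $F_0(q)\ge R$, we obtain
$$0\le\bar\alpha\,C'(KP_1)(Q_1-P_1)+\alpha\,C'(KP_2)(Q_2-P_2)\le C'(KP_2)\big[\bar\alpha(Q_1-P_1)+\alpha(Q_2-P_2)\big].$$
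Thus $P'\ge\bar\alpha Q_1+\alpha Q_2\ge\bar\alpha P_1+\alpha P_2$. ∎

## Appendix E: Proof of Lemma 1

Put $\theta=1-\lambda$ and $T_t=V_t+Z_t$. Let $\varphi$ and $\psi_t$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\theta v_t)$. A Gaussian integral gives
$$\mathbb E\big[\varphi(y-V_t)^\theta\big]=\frac{(2\pi)^{-\theta/2}}{\sqrt{1+\theta v_t}}\exp\Big(-\frac{\theta y^2}{2(1+\theta v_t)}\Big)=\kappa_t\,\psi_t(y)^\theta,$$
where $\kappa_t=e^{-\lambda C(\theta v_t)}$. Define $\zeta_t=\kappa_t^{-1}\big(\psi_t(T_t)/\varphi(Z_t)\big)^\lambda$. For every measurable $g\ge0$,
$$\mathbb E[\zeta_t\,g(T_t)]=\kappa_t^{-1}\int g(y)\,\psi_t(y)^\lambda\,\mathbb E\big[\varphi(y-V_t)^{\theta}\big]\,dy=\int g(y)\psi_t(y)\,dy.$$
The pair $(V_t,Z_t)$ is independent of $\mathcal F_{t-1}$, and $u_t^{(k)}$ is $\mathcal F_{t-1}$-measurable. Therefore
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=1,\qquad\mathbb E\Big[\zeta_t\,\frac{\varphi(T_t-u_t^{(k)})}{\psi_t(T_t)}\ \Big|\ \mathcal F_{t-1}\Big]=1.$$

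Let $\zeta=\prod_t\zeta_t$ and $\Lambda=\sum_{k=1}^N\prod_t\varphi(T_t-u_t^{(k)})/\psi_t(T_t)$. Successive conditioning gives $\mathbb E[\zeta]=1$ and $\mathbb E[\zeta\Lambda]=N$.

On the event of the lemma, $\Lambda\prod_t\psi_t(T_t)/\varphi(Z_t)\ge1$. Raising this to the power $\lambda$ shows that the indicator of the event is at most $\zeta\Lambda^\lambda\prod_t\kappa_t$. Jensen's inequality under the probability measure with density $\zeta$ gives $\mathbb E[\zeta\Lambda^\lambda]\le N^\lambda$, which proves the lemma. ∎
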